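# Storage capacity of unanimous perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$ perceptrons with independent Gaussian inputs that must all give the same output on every pattern. In the problem of Malzahn, Engel and Kanter this is the edge $c_2=1$ of the space of correlations, where no division of labour is possible. Let $c$ be the prescribed correlation with the target, and send first the number of weights and then $K$ to infinity. We prove that the storage capacity per weight is $\frac2K\big[1+(\mathcal E(c)+o(1))/\sqrt K\big]$. The coefficient $\mathcal E(c)$ is the ground state energy, at magnetization $c$, of an Ising spin glass whose covariance we find in closed form. It is therefore given by a Parisi formula. At $c=0$ it lies strictly below both the replica symmetric prediction and the counting bound. As $c\to1$ the replica symmetric prediction becomes asymptotically exact. The same covariance is the limiting correlation between the separability thresholds of two dichotomies of one Gaussian point cloud.

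## 1 Introduction

Malzahn, Engel and Kanter [1] asked how many random patterns $K$ perceptrons can store when the correlations $c_1,\dots,c_K$ among their outputs are prescribed. They treated the problem within replica symmetry, and named replica symmetry breaking and the limit $K\to\infty$ as the two things left to be done. We do both, rigorously, on one edge of their space of correlations.

*Errors in the same patterns:* The picture behind [1] is that hidden units gain capacity by making their errors in different patterns. The extreme opposite is $c_2=1$. All perceptrons then give the same output, and their only freedom is the joint choice of the patterns on which they err. We ask what this freedom is worth.

*Known bounds:* Cover's theorem [2] gives $\alpha_c\ge2/K$, and we know of no better lower bound for large $K$. The counting argument of [2, 3] gives an upper bound whose relative excess over $2/K$ is $O(K^{-1/2})$. The replica symmetric theory of [1] predicts an excess of this order with a different coefficient. There are rigorous upper bounds for a perceptron with errors [4] and for the tree committee machine [5], and inner and outer bounds for the distribution of local fields [6]. They do not determine this coefficient.

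*The size of the gain:* For Gaussian inputs, with the thermodynamic limit taken first, we prove that
$$
\alpha_c(c_1=c,\,c_2=1)=\frac2K\left[1+\frac{\mathcal E(c)+o(1)}{\sqrt K}\right],\qquad K\to\infty. \tag{1}
$$
Here $\mathcal E(c)$ is the ground state energy of an explicit mixed $p$-spin model, whose spins are the common outputs. It is positive for $|c|<1$. The replica symmetric value at $c=0$ is $1.382$, whereas $\mathcal E(0)<1.159$.

*Unequal perceptrons:* Formula (1) follows from a result that allows any set of admissible outputs and perceptrons of different sizes. If each perceptron falls slightly short of Cover's threshold, the shortfalls add in squares.

A Parisi constant also appears as a square-root correction in extremal cuts of random graphs [7]. There the energy is a sum of independent pair terms. Here each perceptron contributes a non-Gaussian landscape that depends on all spins and is defined by a convex program. We use conic integral geometry [8] and the interpolation of Nourdin, Peccati and Viens [9]. The convex program is analysed by message passing, following [10, 11]; see [12] for a related computation with two correlated estimators. What we add is the covariance of the landscape, its exponential concentration, and an argument that satisfies all $K$ perceptrons at once rather than on average.

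Section 2 defines the problem and the spin glass, and section 3 introduces the landscape. Section 4 proves the general theorem. Section 5 derives (1) and compares it with the earlier estimates. Section 6 treats two dichotomies of one point cloud, and section 7 concludes. The longer computations are in three appendices.

## 2 The storage problem for unanimous perceptrons

Perceptron $k=1,\dots,K$ has couplings $\mathbf J_k\in\mathbb R^{n_k}$ and receives $P$ inputs $\boldsymbol\xi_k^\nu\in\mathbb R^{n_k}$. All input components are independent standard Gaussians. As in [1], the target outputs are absorbed into the inputs and thereby set to $+1$. A dichotomy $y\in\{\pm1\}^P$ is *separable* for perceptron $k$ if some $\mathbf J_k$ satisfies
$$y^\nu\,\mathbf J_k\cdot\boldsymbol\xi_k^\nu>0\qquad\text{for all }\nu.$$
It is *common* if it is separable for every $k$.

The setting of [1] is $n_k=N/K$ and $P=\alpha N$. The condition $c_2=1$ says that the outputs $\tau_k^\nu$ form a common dichotomy $y$. Then $c_m=1$ for even $m$, and $c_m=P^{-1}\sum_\nu y^\nu$ for odd $m$.

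All limits $P\to\infty$ are taken at fixed $K$. We write "whp" for "with probability tending to one", and $q=y\cdot y'/P$ for the overlap of two dichotomies.

Put
$$
\psi(\rho)=\frac1\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big).
$$
For $q\in[-1,1]$ let $\rho_q$ be the unique solution in $[-1,1]$ of $\rho=2q\,\psi(\rho)$, and define
$$
\zeta(q)=\frac{2q}{\pi}\Big(\rho_q\sqrt{1-\rho_q^2}+\arcsin\rho_q\Big)
=\frac{8}{\pi^2}q^2+\frac{32}{3\pi^4}q^4+\cdots. \tag{2}
$$
Appendix B shows that this is an even power series with nonnegative coefficients, with $\zeta(1)=1$ and $\zeta'(1)=3$. Hence there is a centered Gaussian process on $\{\pm1\}^P$ with
$$
\mathbb E\,\mathcal H(y)\mathcal H(y')=P\zeta(q).
$$
For a nonempty set $\Sigma\subset\{\pm1\}^P$ let
$$
w(\Sigma)=\frac1P\,\mathbb E\max_{y\in\Sigma}\mathcal H(y)\in\big[0,\sqrt{2\ln2}\big].
$$

## 3 Formalism

Fix $\delta\in(0,1/4)$, and put $\gamma=\frac12-\delta$ and $n_0=\lfloor\gamma P\rfloor$. Split the input matrix of one perceptron as $(X,Y)$, where $X$ has $n_0$ columns and $Y$ has $d$ columns. The block $X$ will define the landscape, while $Y$ adds only a small noise.

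Let $\Pi_y$ be the projection onto the orthant $\{\lambda:y^\nu\lambda^\nu\ge0\ \forall\nu\}$, and let $D(y,X)$ be the intersection of this orthant with $\ker X^{T}$. By Gordan's theorem of the alternative,
$$
y\text{ is separable}\iff D(y,X)\cap\ker Y^{T}=\{0\}. \tag{3}
$$
The statistical dimension of a closed convex cone $D$ is $\operatorname{sdim}D=\mathbb E\|\Pi_Dg\|^2$, where $g$ is a standard Gaussian vector. We use the following result.

**Kinematic bound** ([8], Theorems 6.1 and 7.1). *Let $D\subset\mathbb R^P$ be a closed convex cone containing no line, and let $L$ be a uniformly random subspace of codimension $d$. Put*
$$p(u)=4\exp\Big(-\frac{u^2}{8(\operatorname{sdim}D+u)}\Big),\qquad u>0.$$
*If $d\ge\operatorname{sdim}D+u$, then $\mathbb P(D\cap L\ne\{0\})\le p(u)$. If $d\le\operatorname{sdim}D-u$, then $\mathbb P(D\cap L=\{0\})\le p(u)$.*

The polar cone of $D(y,X)$ is the sum of the range of $X$ and the opposite orthant. Therefore
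$$\|\Pi_{D(y,X)}g\|^2=\min_J\|\Pi_y(g-XJ)\|^2.$$
To obtain a Lipschitz function of $X$ we restrict $J$ to a ball. With $R=\delta^{-1/2}$, let
$$
M(y,X,g)=\min_{\|J\|\le R}\|\Pi_y(g-XJ)\|^2,\qquad G(y,X)=\mathbb E_gM(y,X,g). \tag{4}
$$
Then $\operatorname{sdim}D\le G\le P$, and $\mathbb EG$ does not depend on $y$. The landscape is
$$
H(y,X)=2\big(\mathbb EG-G(y,X)\big).
$$

Since $\sqrt M\le\|g\|$ and $\sqrt M$ is $R$-Lipschitz in $X$, the function $H$ is $4R\sqrt P$-Lipschitz. Also $|H|\le2P$. Let $J$ be the minimizer of least norm in (4), and put $\lambda=\Pi_y(g-XJ)$. Wherever $M$ is differentiable in $X$, its gradient is $-2\lambda J^T$. Thus $\nabla H=4\,\mathbb E_g[\lambda J^T]$ almost everywhere.

Let $\hat X$ be an independent copy of $X$, and let $X_t=tX+\sqrt{1-t^2}\,\hat X$. Following [9], define
$$
\Gamma(y,y';X)=16\int_0^1\mathbb E_{\hat X,g,g'}\big[(\lambda\cdot\lambda')(J\cdot J')\big]\,dt. \tag{5}
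$$
Here $(\lambda,J)$ belongs to $(y,X_t,g)$ and $(\lambda',J')$ belongs to $(y',X,g')$, with $g,g'$ independent. Note that $|\Gamma|\le16R^2P$. For smooth $\Phi$, Gaussian integration by parts gives
$$
\mathbb E\big[H(y)\,\Phi(H)\big]=\sum_{y'}\mathbb E\Big[\Gamma(y,y')\,\frac{\partial\Phi}{\partial H(y')}\Big]. \tag{6}
$$

The main technical fact is that $\Gamma$ is almost deterministic. It is proved in Appendix A.

**Proposition 1.** *We have $\mathbb EG=\delta P+o(P)$. There is $\kappa=\kappa(\delta)\in(0,1/3]$ such that, for all large $P$ and all $y,y'$,*
$$
\mathbb P\big(G(y,X)>\operatorname{sdim}D(y,X)+1\big)\le e^{-\kappa P},
$$
$$
\mathbb P\big(|\Gamma(y,y';X)/P-\zeta(q)|>9\delta\big)\le e^{-\kappa P}.
$$

The exponential rate lets us use this estimate inside a Gibbs average, provided the perceptron is coupled weakly. Below, $\langle\cdot\rangle$ is a Gibbs average, and $q$ is the overlap of two independent replicas.

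**Lemma 2.** *Fix $u_0<\kappa/8$. Let $U$ be a random function on $\Sigma$ that is independent of $X$, and let $0\le u\le u_0$. For the Gibbs measure on $\Sigma$ proportional to $e^{U+uH}$,*
$$
\mathbb E\langle H\rangle=uP\big(1-\mathbb E\langle\zeta(q)\rangle+r\big),\qquad|r|\le20\delta,
$$
*for all large $P$, uniformly in $\Sigma$, $U$ and $u$.*

*Proof.* By (6), $\mathbb E\langle H\rangle=u\,\mathbb E\langle\Gamma(y,y)-\Gamma(y,y')\rangle$. Since $|H|\le2P$, the law of two replicas has density at most $e^{8uP}$ with respect to their law at $u=0$. At $u=0$ the replicas are independent of $X$. By Proposition 1, the event $|\Gamma(y,y')/P-\zeta(q)|>9\delta$ therefore has averaged Gibbs weight at most $e^{(8u_0-\kappa)P}$. The same holds for $\Gamma(y,y)$. Finally, $\Gamma/P$ is bounded and $\zeta(1)=1$. ∎

## 4 General results for an arbitrary set of outputs

A fixed dichotomy becomes separable at $n_k\approx P/2$. We measure the deficit of perceptron $k$ by $b_k=\lim(1-2n_k/P)$, and write $\|b\|=(\sum_kb_k^2)^{1/2}$.

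**Theorem 3.** *For every $\varepsilon>0$ there is $b_0>0$ with the following property. Fix any $K$ and any deficits $b_1,\dots,b_K\in(0,b_0]$. Let $\Sigma_P\subset\{\pm1\}^P$ be deterministic nonempty sets with $w(\Sigma_P)\to w$.*

1. *If $\|b\|<w-\varepsilon$, then whp $\Sigma_P$ contains a common dichotomy.*
2. *If $\|b\|>w+\varepsilon$, then whp it contains none.*

*Proof.* We may assume $\varepsilon\le1$. Choose
$$
\sqrt\delta=\varepsilon/120,\qquad\beta=\delta^{-1/2},\qquad b_0=\min\{\delta,\ \varepsilon\kappa\sqrt\delta/20\}.
$$
In case 1, add auxiliary perceptrons with deficits in $(0,b_0]$ until $\|b\|=w-\varepsilon/2$. This only makes the task harder. In both cases we now have $\|b\|\ge\varepsilon/2$, so the weights $a_k=b_k/\|b\|$ satisfy
$$
\sum_ka_k^2=1,\qquad\beta a_k\le\kappa/10. \tag{7}
$$
Write $H_k,G_k,D_k$ for the objects belonging to perceptron $k$. Its number of remaining columns is
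$$
d_k=(\delta-b_k/2)P+o(P),\qquad0<d_k\le\delta P. \tag{8}
$$
Put $S(y)=\sum_ka_kH_k(y)$. All maxima and partition sums run over $\Sigma_P$. As functions of $(X_1,\dots,X_K)$, the maxima and logarithms of partition sums below are $O(\sqrt P)$-Lipschitz. So they lie within $o(P)$ of their means whp.

*Step 1: the maximum of $S$.* Take $\mathcal H$ independent of the inputs, and let
$$
\varphi(t)=\mathbb E\ln\sum_y\exp\big[\beta\sqrt t\,S(y)+\beta\sqrt{1-t}\,\mathcal H(y)\big].
$$
Apply Lemma 2 to each $H_k$, and ordinary Gaussian integration by parts to $\mathcal H$. Because $\sum a_k^2=1$, the terms $1-\mathbb E\langle\zeta(q)\rangle$ cancel, and $|\varphi'(t)|\le10\delta\beta^2P=10P$. The logarithm of a partition sum exceeds its largest exponent by at most $P\ln2$. Hence
$$
\big|\mathbb E\max S-Pw(\Sigma_P)\big|\le11\sqrt\delta\,P. \tag{9}
$$

*Step 2: every perceptron receives its share.* We claim that whp some $y\in\Sigma_P$, chosen as a function of $X_1,\dots,X_K$ only, satisfies
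$$
H_k(y)>m_k:=a_k(w-55\sqrt\delta)P\qquad\text{for all }k. \tag{10}
$$

Fix $k$ and weaken its coupling by putting $S_k=S-\sqrt\delta\,a_kH_k$. Let $Z$ and $Z_k$ be the partition sums of $\beta S$ and $\beta S_k=\beta S-a_kH_k$. Denote the two Gibbs averages by $\langle\cdot\rangle$ and $\langle\cdot\rangle_k$, and put $\chi=1-\mathbb E\langle\zeta(q)\rangle_k\ge0$.

We have $|S_k-S|\le0.1\sqrt\delta P$ and $\langle S_k\rangle_k\ge\max S_k-\sqrt\delta P\ln2$. Together with (9) and Lemma 2, this gives, for large $P$,
$$
(w-12\sqrt\delta)P\le\mathbb E\langle S_k\rangle_k\le\beta P(\chi+20\delta).
$$
Thus $\beta\chi\ge w-32\sqrt\delta$. The same $\chi$ governs the response of the single perceptron $k$. Using Lemma 2 again, and $w<2$,
$$
\mathbb E\langle H_k\rangle_k\ge(1-\sqrt\delta)\,\beta a_kP(\chi-20\delta)\ge a_k(w-54\sqrt\delta)P.
$$
By Jensen's inequality, $\ln(Z/Z_k)\ge a_k\langle H_k\rangle_k$. Take expectations and use concentration. Then whp
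$$
\big\langle\mathbf 1\{H_k\le m_k\}\big\rangle\le e^{a_km_k}\,\frac{Z_k}{Z}\le\exp\big(-a_k^2\sqrt\delta\,P+o(P)\big).
$$
These bounds all refer to the same measure $\langle\cdot\rangle$, and their sum over $k$ tends to zero. This proves (10).

*Step 3: existence.* In case 1 we have $w-55\sqrt\delta>\|b\|$. So (10) gives $H_k(y)\ge(b_k+2\eta_k)P$ with constants $\eta_k>0$. By (8) and Proposition 1,
$$
\operatorname{sdim}D_k(y)\le G_k(y)=\delta P-\tfrac12H_k(y)+o(P)\le d_k-\eta_kP+o(P).
$$
The matrices $Y_k$ are independent of $y$ and of the $X_k$. By (3) and the kinematic bound, $y$ is common whp.

*Step 4: nonexistence.* Let $T_k(y)=(\operatorname{sdim}D_k(y)-d_k)_+$ if $y$ is separable for perceptron $k$, and $T_k(y)=0$ otherwise. Given $X_k$, this variable has at most one nonzero value $u$. By the kinematic bound, it takes this value with probability at most $4\exp[-u^2/(8(\delta P+2u))]$. Treating $u\le\delta P$ and $u>\delta P$ separately, we get
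$$
\mathbb E\,e^{\vartheta T_k(y)}\le5\,e^{6\vartheta^2\delta P},\qquad0\le\vartheta\le1/24.
$$
Take $\vartheta=\beta a_k$, which (7) permits. Independence over $k$ and a union bound over $y$ give
$$
\mathbb P\Big(\exists y:\ \sum_ka_kT_k(y)>7\sqrt\delta P\Big)\le2^P\,5^K\,e^{6P-7P}\to0.
$$

Next let $\ell=\lceil1/\kappa\rceil$. The probability that, for some $y$, at least $\ell$ indices satisfy $G_k(y)>\operatorname{sdim}D_k(y)+1$ is at most $2^{P+K}e^{-\ell\kappa P}\to0$. For the exceptional indices we use $G_k\le P$. By (7), their total weight is at most $\sqrt\delta/2$.

So whp every common $y$ satisfies
$$\sum_ka_kG_k(y)\le\sum_ka_kd_k+7.5\sqrt\delta P+O(1).$$
By (8), this means $S(y)\ge(\|b\|-15\sqrt\delta)P-o(P)$. On the other hand, (9) gives $\max S\le(w+11\sqrt\delta)P+o(P)$ whp. In case 2 these bounds are incompatible, since $26\sqrt\delta<\varepsilon$. ∎

## 5 Prescribed correlation with the target

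Let $\Sigma_P(c)$ consist of the dichotomies with $\lfloor(1-c)P/2\rfloor$ negative entries. Appendix C shows that
$$
\mathcal E(c)=\lim_{P\to\infty}w(\Sigma_P(c)),\qquad c\in[-1,1],
$$
exists, is even and concave, and is given by a Parisi formula.

Take $n_k=\lfloor P/(K\alpha)\rfloor$ for all $k$. Let $\alpha_c^-$ be the supremum of the loads at which $\Sigma_P(c)$ whp contains a common dichotomy. Let $\alpha_c^+$ be the infimum of the loads at which whp it contains none.

**Theorem 4.** *Uniformly in $c\in[-1,1]$,*
$$
\lim_{K\to\infty}\sqrt K\,\Big(\frac{K\alpha_c^\pm}{2}-1\Big)=\mathcal E(c).
$$

*Proof.* All deficits equal $1-2/(K\alpha)$, so $\|b\|=\sqrt K\,(1-2/(K\alpha))$ when $\alpha>2/K$. Apply Theorem 3 with $\|b\|=\mathcal E(c)\pm2\varepsilon$. The deficits are below $b_0$ once $K$ is large, uniformly in $c$. Other loads are covered by monotonicity in $n_k$. If $\mathcal E(c)\le2\varepsilon$, Cover's bound $\alpha_c^-\ge2/K$ serves as the lower bound. ∎

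The same proof with $\Sigma_P=\{\pm1\}^P$ gives the coefficient $\max_c\mathcal E(c)=\mathcal E(0)$. This is the capacity of the machine that must map every pattern to $+1$ and does so exactly when its hidden units agree.

For comparison, suppose the errors may fall in different patterns, and let $0<c<1$. Each perceptron can then learn a fraction $c$ of the patterns and ignore the rest. This gives $c_1\to c$ at every load below $2/(cK)$. Unanimity thus reduces a gain by a constant factor to a relative gain of order $K^{-1/2}$.

We now evaluate the replica symmetric saddle point equation of [1] on this edge. With independent standard Gaussians $t_k$, it reads
$$
\frac1{\alpha_c^{RS}}=\frac K2-\frac12\,\mathbb E\Big[y\sum_kt_k|t_k|\Big],\qquad y=\operatorname{sgn}\Big(\sum_kt_k|t_k|+\theta\Big),
$$
where $\theta$ is fixed by $\mathbb Ey=c$. The variable $t_k|t_k|$ has variance $3$. For $0\le c<1$, the central limit theorem therefore gives (1) with the coefficient
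$$
\mathcal E_{RS}(c)=\sqrt{6/\pi}\;e^{-z^2/2},\qquad\mathbb P(|t_1|\le z)=c.
$$

The counting bound is obtained from the expected number of common dichotomies, which is at most $2^P\exp[-KP(b_1^2/2+O(b_1^4))+o(P)]$. This bounds the coefficient by $\sqrt{2\ln2}$.

**Proposition 5.** *For $0\le c<1$ we have $0<\mathcal E(c)\le\mathcal E_{RS}(c)$. For $1/2\le c<1$,*
$$
\mathcal E(c)\ge\sqrt{\zeta'(2c-1)/3}\;\,\mathcal E_{RS}(c),
$$
*so $\mathcal E/\mathcal E_{RS}\to1$ as $c\to1$. At $c=0$,*
$$\mathcal E_{SK}\le\mathcal E(0)<1.159,$$
*where $\mathcal E_{SK}$ is the ground state energy of the Sherrington–Kirkpatrick (SK) model with covariance $Pq^2$.*

The proof is in Appendix C. Table 1 collects the values at $c=0$.

| Method | Coefficient in (1) at $c=0$ |
|---|---|
| Cover's theorem | at least $0$ |
| Theorem 4 | $\mathcal E(0)$, between $\mathcal E_{SK}\approx1.079$ and $1.159$ |
| Counting bound | at most $\sqrt{2\ln2}\approx1.177$ |
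| Replica symmetry [1] | $\sqrt{6/\pi}\approx1.382$ |

*Table 1. The figure $1.079=\sqrt2\times0.763$ uses the usual numerical value of the SK ground state energy.*

## 6 Two dichotomies of one point cloud

The function $\zeta$ has a meaning for a single perceptron. Reveal the columns of one Gaussian input matrix in order, and let $n^*(y)$ be the number needed to make $y$ separable. Cover's formula [2] says that $n^*(y)-1$ is binomial with parameters $P-1$ and $1/2$. The following is its two-point counterpart.

**Theorem 6.** *If $y,y'$ are deterministic and $y\cdot y'/P\to q$, then the correlation coefficient of $n^*(y)$ and $n^*(y')$ tends to $\zeta(q)$.*

*Proof.* Condition on the first $n_0$ columns, use (3), and integrate the two tails of the kinematic bound. This shows that the mean square of $(n^*-n_0)_+-\operatorname{sdim}D$ is at most $C(\mathbb E\operatorname{sdim}D+1)$, with $C$ universal. The binomial tail gives $\mathbb E(n_0-n^*)_+^2\to0$, and Proposition 1 gives $\mathbb E(G-\operatorname{sdim}D)^2=O(1)$. Hence, for large $P$,
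$$\mathbb E(n^*-n_0-G)^2\le C'\delta P$$
with $C'$ universal. By (6) and Proposition 1,
$$\big|4\operatorname{Cov}(G(y),G(y'))-P\zeta(q)\big|\le10\delta P.$$
Since $\operatorname{Var}n^*=(P-1)/4$, the correlation coefficient differs from $\zeta(q)$ by $O(\sqrt\delta)$. Let $\delta\to0$. ∎

## 7 Conclusions

Many unanimous perceptrons choose their common output in the way a mean field spin glass chooses its ground state. The covariance of this spin glass is the two-point function of Cover's threshold, and its ground state energy fixes the leading gain in capacity. The replica symmetric theory of [1] has the right order of magnitude on this edge. Its coefficient is too large at $c=0$ and becomes exact to leading order as the error rate tends to zero.

The results assume Gaussian inputs and take $P\to\infty$ before $K\to\infty$. They do not give the capacity at a fixed small $K$, a rate for the $o(1)$ term in (1), or an efficient way to find the common dichotomy.

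## Appendix A

We prove Proposition 1. An iteration constructs approximate minimizers of (4) whose overlaps can be computed. A stability argument then transfers the result to the exact minimizers, with exponentially small failure probability.

### The iteration

We use the following case of the state evolution theorem for non-separable message passing. See [13], and Theorem 1 of [14] in its matrix-valued form with two columns.

**State evolution.** *Let $A$ be a $P\times m$ matrix with independent $N(0,1/P)$ entries, where $m/P$ has a positive limit. Let $f_1:\mathbb R^P\to\mathbb R^P$ and $f_2:\mathbb R^m\to\mathbb R^m$ be deterministic and Lipschitz, uniformly in $P$. Starting from $v^0=0$ and $r^0=0$, iterate*
$$
p^l=f_1(r^l),\qquad z^{l+1}=A^Tp^l-P^{-1}\operatorname{div}f_1(r^l)\,v^l,
$$
$$
v^{l+1}=f_2(z^{l+1}),\qquad r^{l+1}=Av^{l+1}-P^{-1}\operatorname{div}f_2(z^{l+1})\,p^l.
$$
*Run a second such iteration with the same $A$ and functions $f_1',f_2'$. Assume that the normalized expected inner products of these functions, at Gaussian arguments with i.i.d. coordinates, have limits.*

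*Then uniformly pseudo-Lipschitz functions of finitely many $r$'s and $z$'s differ by $o(1)$ in probability from their expectations under a centered Gaussian law with i.i.d. coordinates. Under this law the $r$'s are independent of the $z$'s. The covariance of two $r$'s is $\lim P^{-1}\mathbb E[v\cdot v']$ for the $v$'s that produce them. The covariance of two $z$'s is $\lim P^{-1}\mathbb E[p\cdot p']$ for the $p$'s that produce them.*

Let $y\cdot y'/P\to q$, and let $t$ be fixed or convergent. Flipping the signs of rows, we may assume $y=(1,\dots,1)$. Condition on $g,g'$ and take $A=(X,\hat X)/\sqrt P$. Write $X_t=\sqrt PAV$ and $X=\sqrt PAV'$, where $V,V'$ are isometric $2n_0\times n_0$ matrices with $V^TV'=tI$. Choose
$$f_1(r)=\Pi_y(g-r),\qquad f_2(z)=2VV^Tz,$$
and similarly with primes. The required limits exist by the law of large numbers.

The normalized divergences tend to $-1/2$ and $2\gamma$. Replacing them by these limits changes finitely many Lipschitz steps negligibly. In terms of $h^l=g-r^l$ and $J^l=V^Tv^l/\sqrt P$, the iteration becomes
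$$
J^{l+1}=J^l+\frac2PX_t^T\Pi_yh^l,\qquad h^{l+1}=g-X_tJ^{l+1}+2\gamma\,\Pi_yh^l, \tag{11}
$$
with $J^0=0$ and $h^0=g$. The primed iteration uses $(y',X,g')$.

The coordinates of the $h$'s are asymptotically centered Gaussian. Let $\omega_l$ be the variance of $h^l$. Then $\omega_0=1$ and $\omega_{l+1}=1+2\gamma\omega_l$, so
$$
\omega_l\uparrow\frac1{2\delta},\qquad\|J^l\|^2\to\omega_l-1<R^2/2,\qquad\frac1P\|2\delta\,\Pi_yh^l\|^2\to2\delta^2\omega_l. \tag{12}
$$

For centered jointly Gaussian $h,\tilde h$, symmetry gives $\mathbb E(h_+-\tilde h_+)^2\le\frac12\mathbb E(h-\tilde h)^2$. Hence the quantities
$$\Delta_l=\lim P^{-1}\|h^{l+1}-h^l\|^2=\lim\|J^{l+1}-J^l\|^2$$
obey $\Delta_l\le2\gamma\Delta_{l-1}$, and tend to zero.

Let $\rho^{(l)}$ be the correlation coefficient of $h^l$ and $h'^l$, so that $\rho^{(0)}=0$. Coordinatewise, $\Pi_yh=(h+y|h|)/2$. Standard Gaussians with correlation $\rho$ satisfy $\mathbb E|h||h'|=2\psi(\rho)$. With
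$$s(\rho)=\rho/2+q\,\psi(\rho)$$
we therefore get
$$
\frac1P\Pi_yh^l\cdot\Pi_{y'}h'^l\to\frac{\omega_l}2s(\rho^{(l)}),\qquad J^{l+1}\cdot J'^{l+1}\to2\gamma t\,\omega_l\,s(\rho^{(l)}),
$$
and
$$\omega_{l+1}\rho^{(l+1)}=2\gamma t^2\omega_l\,s(\rho^{(l)}).$$

Both $|s|$ and $|s'|$ are at most $1$. So for $0\le u<1$ the equation $\rho=u\,s(\rho)$ has a unique solution $\rho(u)$, and $\rho^{(l)}\to\rho(2\gamma t^2)$. Letting $P\to\infty$ and then $l\to\infty$,
$$
\frac1P\big(2\delta\Pi_yh^l\cdot2\delta\Pi_{y'}h'^l\big)\,(J^l\cdot J'^l)\to\gamma t\,s\big(\rho(2\gamma t^2)\big)^2. \tag{13}
$$

### Stability

Consider one of the two problems. Call its data $(y,X,g)$, take $y=(1,\dots,1)$, and write $\Pi=\Pi_y$. Distances between data are Euclidean.

**Lemma 7.** *For every $\epsilon>0$ there are $\eta>0$ and $l_0$, depending only on $\delta$ and $\epsilon$, such that for each $l\ge l_0$ the following holds whp. For all $(\tilde X,\tilde g)$ within distance $\eta\sqrt P$ of $(X,g)$, every minimizer $\tilde J$ of (4) for these data satisfies*
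$$
\|\tilde J-J^l\|\le\epsilon,\qquad\|\Pi(\tilde g-\tilde X\tilde J)-2\delta\Pi h^l\|\le\epsilon\sqrt P.
$$

*Proof.* Whp $\|X\|_{op}\le3\sqrt P$. We first show that there is $\sigma_0=\sigma_0(\delta)>0$ such that whp
$$
\|X_IJ\|\ge\sigma_0\sqrt P\,\|J\|\quad\text{for all }J\text{ and all row sets }I\text{ with }|I|\ge(\gamma+\delta/2)P. \tag{14}
$$
For a fixed unit vector $J$, the Gaussian density bound gives $\mathbb P(\|X_IJ\|\le2\sigma_0\sqrt P)\le(7\sigma_0)^{|I|}$. A $\sigma_0/3$-net of the sphere has at most $(7/\sigma_0)^{\gamma P}$ points. The union bound over the net and over $I$ is
$$2^P(7/\sigma_0)^{\gamma P}(7\sigma_0)^{(\gamma+\delta/2)P},$$
which tends to zero for small $\sigma_0$. Together with the bound on $\|X\|_{op}$, this proves (14).

Below, $o$ denotes a quantity that is whp as small as we wish once $l$ is large and $\eta$ is small. Put $u^\circ=\tilde g-\tilde XJ^l$ and $\tilde u=\tilde g-\tilde X\tilde J$.

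By (11) and $\Delta_l\to0$, the vector $u^\circ$ is within $o\sqrt P$ of $h^l-2\gamma\Pi h^l$. The projection of the latter vector is $2\delta\Pi h^l$. Also $X^T\Pi h^l=\frac P2(J^{l+1}-J^l)$. Thus
$$
\|\Pi u^\circ-2\delta\Pi h^l\|\le o\sqrt P,\qquad\|\tilde X^T\Pi u^\circ\|\le oP.
$$

Since $\Pi u^\circ\cdot(\Pi\tilde u-\tilde u)\ge0$, we have
$$
\|\Pi\tilde u\|^2\ge\|\Pi u^\circ\|^2+2\,\Pi u^\circ\cdot(\tilde u-u^\circ)+\|\Pi\tilde u-\Pi u^\circ\|^2.
$$
By (12), $J^l$ is admissible in (4), so $\|\Pi\tilde u\|\le\|\Pi u^\circ\|$. Therefore
$$\|\Pi\tilde u-\Pi u^\circ\|^2\le4R\,\|\tilde X^T\Pi u^\circ\|\le oP.$$
This proves the second assertion.

Since $\omega_l\ge1$, at least $(\frac12-\frac\delta4)P$ entries of $2\delta\Pi h^l$ exceed a positive constant that depends only on $\delta$. Both $\Pi u^\circ$ and $\Pi\tilde u$ are within $o\sqrt P$ of this vector. Hence $u^\circ$ and $\tilde u$ are both positive on a set $I$ of at least $(\frac12-\frac\delta2)P=(\gamma+\frac\delta2)P$ rows. On $I$ we have
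$$\tilde X(\tilde J-J^l)=\Pi u^\circ-\Pi\tilde u.$$
So $\|X_I(\tilde J-J^l)\|\le o\sqrt P$, and (14) proves the first assertion. ∎

### Exponential bounds

Fix $\epsilon>0$. Let $\mathcal B$ be the set of data $(X,\hat X,g,g')$ for which at least one of the following fails:

* both minimizers lie in the open ball of radius $R$;
* $|M/P-\delta|\le\epsilon$ in both problems;
* $\big|(\lambda\cdot\lambda')(J\cdot J')/P-\gamma t\,s(\rho(2\gamma t^2))^2\big|\le\epsilon$.

By (12), (13) and Lemma 7, there is $\eta=\eta(\delta,\epsilon)>0$ such that the data are whp at distance at least $\eta\sqrt P$ from $\mathcal B$. This holds uniformly in $y,y',t$. Indeed, a sequence violating uniformity would have a subsequence along which $q$ and $t$ converge. Gaussian isoperimetry now gives
$$\mathbb P(\mathcal B)\le e^{-\eta^2P/2}$$
for all large $P$. Since $M\le\|g\|^2$ and $\epsilon$ is arbitrary, $\mathbb EG=\delta P+o(P)$.

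Now take $\epsilon=\delta/20$, and regard $t$ as uniform on $[0,1]$. By Markov's inequality, outside a set of $X$ of probability $e^{-\eta^2P/4}$, the conditional probability of $\mathcal B$ given $X$ is at most $e^{-\eta^2P/4}$. Fix such an $X$.

An interior minimizer of a convex function is a global minimizer. So $M(y',X,g')=\|\Pi_{D(y',X)}g'\|^2$ off $\mathcal B$. By the Cauchy–Schwarz inequality, $G-\operatorname{sdim}D$ is exponentially small. This is the first bound of Proposition 1, as $y'$ is arbitrary.

Similarly, $\mathcal B$ contributes an exponentially small amount to (5). Substituting $u=2\gamma t^2$, we obtain
$$
\Big|\frac{\Gamma(y,y';X)}P-4\int_0^{2\gamma}s(\rho(u))^2\,du\Big|\le16\epsilon+o(1).
$$
Extending the integral to $u=1$ changes this term by at most $8\delta$.

For $q>0$, the map $\rho\mapsto\rho/s(\rho)$ increases from $0$ to $1$ on $[0,\rho_q]$, because $s-\rho s'=q\sqrt{1-\rho^2}/\pi$. Hence
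$$
4\int_0^1s(\rho(u))^2\,du=4\int_0^{\rho_q}(s-\rho s')\,d\rho=\frac{4q}\pi\int_0^{\rho_q}\sqrt{1-\rho^2}\,d\rho=\zeta(q).
$$
The case $q<0$ follows by symmetry, and both sides vanish at $q=0$. This proves Proposition 1 with $\kappa=\min\{\eta^2/4,\,1/3\}$. ∎

## Appendix B

We verify the properties of $\zeta$. We have $\psi(0)=1/\pi$, $\psi'(0)=0$ and $\psi''=1/(\pi\sqrt{1-\rho^2})$. So $\psi$ is an even series with nonnegative coefficients. Moreover $\psi(1)=1/2$ and $\psi-\rho\psi'=\sqrt{1-\rho^2}/\pi$. Hence $\rho/(2\psi(\rho))$ increases strictly from $-1$ to $1$, and $\rho_q$ is well defined.

Iterate $\rho\mapsto2q\psi(\rho)$ from $\rho=0$. The iterates are odd power series in $q$ whose coefficients are nonnegative and increase at each step. For $0\le q\le1$ they increase to $\rho_q$. By monotone convergence, $\rho_q$ is an odd series with nonnegative coefficients. It begins
$$\rho_q=\frac{2q}\pi+\frac12\Big(\frac{2q}\pi\Big)^3+\cdots.$$

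Differentiating (2), with $dq/d\rho=\sqrt{1-\rho^2}/(2\pi\psi^2)$, gives
$$
\zeta'(q)=\frac4\pi\int_0^{\rho_q}\sqrt{1-\rho^2}\,d\rho+4\rho_q\psi(\rho_q)=8\int_0^{\rho_q}\psi(\rho)\,d\rho.
$$
The last expression shows that $\zeta$ is an even series with nonnegative coefficients, and it yields the expansion in (2). Setting $\rho_1=1$ gives $\zeta(1)=1$ and $\zeta'(1)=3$.

## Appendix C

### The ground state energy

Let $e(P,j)$ be the expected maximum of $\mathcal H$ over dichotomies with $j$ negative entries. Since $\zeta$ is convex, Slepian's inequality gives
$$e(P_1+P_2,\,j_1+j_2)\ge e(P_1,j_1)+e(P_2,j_2),$$
as in [15].

Next, $1-\zeta(q)\le3(1-q)$. Changing $i$ entries therefore changes $\mathcal H$ by a Gaussian of variance at most $12i$. A union bound gives
$$|e(P,j)-e(P,j')|\le C\sqrt{P|j-j'|}.$$
These two inequalities imply that $\mathcal E(c)$ exists and is continuous and concave. It is even by symmetry.

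By Gaussian concentration, the ground state energy in an external field $h$ is $\mathcal P(h)=\max_c[\mathcal E(c)+hc]$. Consequently
$$
\mathcal E(c)=\inf_h\,[\mathcal P(h)-hc].
$$

Let $\zeta_L$ be the series (2) truncated at degree $L$. The truncation changes ground state energies by at most $\sqrt{2\ln2\,(1-\zeta_L(1))}$, which tends to zero. The Parisi formula of Auffinger and Chen [16], applied to $\zeta_L$, then gives
$$
\mathcal P(h)=\lim_{L\to\infty}\,\inf_\mu\Big[\Psi_\mu(0,h)-\frac12\int_0^1t\,\zeta_L''(t)\,\mu(t)\,dt\Big].
$$
Here $\mu$ ranges over the nonnegative, nondecreasing, integrable functions on $[0,1)$, and $\Psi_\mu$ solves
$$\partial_t\Psi=-\tfrac12\zeta_L''(t)\big[\partial_x^2\Psi+\mu(t)(\partial_x\Psi)^2\big],\qquad\Psi(1,x)=|x|.$$

### Proof of Proposition 5

The linear process $\sqrt3\,g\cdot y$ has covariance $3Pq$. Its expected maximum over $\Sigma_P(c)$ is $P\,\mathcal E_{RS}(c)+o(P)$, as one sees by sorting the entries of $g$. Two elements of $\Sigma_P(c)$ have overlap $q\ge2c-1$, so convexity gives
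$$
\zeta'(2c-1)\,(1-q)\le1-\zeta(q)\le3(1-q).
$$
The Sudakov–Fernique inequality yields both comparisons with $\mathcal E_{RS}$.

Since $\mathcal E$ is even and concave, $\mathcal E(0)=\mathcal P(0)$. As $\zeta(q)\le q^2$ and $\zeta(1)=1$, Slepian's inequality gives $\mathcal E(0)\ge\mathcal E_{SK}>0$. Concavity then gives $\mathcal E(c)>0$ for $|c|<1$.

For the upper bound at $c=0$ we use the spherical bound of Comets [17]. For covariance $Pq^2$ and inverse temperature $x/\sqrt2$ with $x\ge1$, it states that the limit of $P^{-1}\mathbb E\ln Z$ in the SK model is at most
$$\ln2+x-\tfrac34-\tfrac12\ln x.$$
Split $\mathcal H$ into its two-spin part, of variance $8P/\pi^2$, and an independent remainder. Treat the remainder by Jensen's inequality. For $\beta\ge\pi/4$ this gives
$$
\beta\,\mathcal E(0)\le\ln2+\frac{4\beta}\pi-\frac34-\frac12\ln\frac{4\beta}\pi+\frac{\beta^2}2\Big(1-\frac8{\pi^2}\Big).
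$$
At $\beta=4/3$ the right side is less than $1.5446$. Hence $\mathcal E(0)<1.159$. ∎
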